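\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bQ}{\mathbf{Q}}

\title{Data driven extreme value distribution estimation:\\
The exact Hessian, sharp stability thresholds and optimal bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

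\begin{document}

\maketitle
\begin{abstract}
Sandbichler and Hell state that bandwidth optimization for the data driven extreme value distribution (DDEVD) estimator, with $m$ blocks of size $n$ and extreme value index $\gamma>-\frac12$, is stable for $m<Cn^{1+\gamma/2}$.
We determine the sharp threshold. It does not grow with $n$, and in this range of $\gamma$ no centred kernel admits more than four blocks.
The power law belongs to a Gaussian approximation of the Hessian, for which we prove it with the exact constant, including the Gumbel case and unequal block sizes.
We also find asymptotically optimal bandwidths for the error itself, without a quadratic approximation.
\end{abstract}

\tableofcontents

\section{Introduction}

Risk assessment often asks for the distribution of the largest of $n$ observations, such as the wettest day of a year.
The classical methods fit a limit law to block maxima or to threshold excesses~\cite{dHF}.
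The metastatistical approach of Marani and Ignaccolo~\cite{MI} instead estimates the cumulative distribution function (CDF) of one observation in each block, raises it to the power of the block size, and averages over the blocks.

Sandbichler and Hell~\cite{SH} made this approach nonparametric by using a kernel CDF in each block.
They choose the bandwidths of the resulting DDEVD estimator by minimizing a quadratic approximation of the mean integrated squared error (MISE), and call the choice stable if the Hessian is positive definite.
Their main result \cite[Theorem~2.3]{SH} concerns $m$ blocks of equal size $n\to\infty$, a centred kernel and an extreme value index $\gamma>-\frac12$. It gives the stability condition
\begin{equation}\label{eq:old}
 m<C(\gamma,F_X,K)\,n^{1+\gamma/2}.
\end{equation}
For $\gamma=0$ the derivation covers exponential-type tails only, and unequal block sizes are left as a conjecture.
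The subsequent paper~\cite{SH2} uses \eqref{eq:old} and the conjecture to justify applications to rainfall and grain sizes.
We know of no sharper result.

Two other lines of work are close.
Moriyama~\cite{Mor} studies powers of a kernel CDF, and their optimal bandwidth, when the power is small relative to the sample size. There the limit is normal.
In a DDEVD block the power equals the sample size, so each summand is the smoothed bootstrap distribution of a sample maximum.
The ordinary bootstrap of a maximum is known to be inconsistent, with a random limit driven by Poisson counts~\cite{BF,Ang,Fuk}.
We take this Poisson viewpoint from the bootstrap literature. The derivation of \eqref{eq:old} uses normal moments instead, and this turns out to change the answer.

Our main result, Theorem~\ref{thm:stability}, replaces \eqref{eq:old} by a necessary and sufficient condition $m<m_*(\gamma,K)$ with an explicit constant.
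For $\gamma\ge-\frac12$ it forces $m\le4$, and the number four is attained.
Thus \eqref{eq:old} is necessary but not sufficient for the Hessian of the MISE to be positive definite.
The analysis extends to $\gamma>-1$, and close to $-1$ the inequality reverses.

Section~\ref{sec:main} contains this theorem and three further results on stability and bandwidths.
We prove the sharp form of \eqref{eq:old} for the Hessian built from normal moments, we treat unequal block sizes for both Hessians, and we optimize the MISE without expanding it.
Section~\ref{sec:transforms} draws a consequence for transformed data and Section~\ref{sec:conclusion} lists what remains open.
The longer proofs are in the appendices.

\subsection{Problem Statement}

Block $i\in\{1,\dots,m\}$ consists of $X_{i1},\dots,X_{in_i}$. All observations are independent with CDF $F_X$, and the target is $F=\frac1m\sum_iF_X^{n_i}$.
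We write $\bar F_X=1-F_X$, and $x^*\le\infty$ for the right endpoint of $F_X$.

\begin{definition}[DDEVD Estimator and $q$-MISE, \cite{SH,SH2}]
For a CDF $K$ and $\bh\in[0,\infty)^m$ let
\[
 \hat F_{\bh}(y)=\frac1m\sum_{i=1}^mG_{i,h_i}(y),\qquad
 G_{i,h}(y)=\Bigg(\frac1{n_i}\sum_{j=1}^{n_i}K\Big(\frac{y-X_{ij}}{h}\Big)\Bigg)^{n_i},
\]
where $h=0$ stands for the empirical CDF. For fixed $q\in(0,1)$ and $y_q=F_X^{-1}(q)$ let
\[
 \MSE_{\bh}(y)=\E\big(\hat F_{\bh}(y)-F(y)\big)^2,\qquad
 \MISE_q(\bh)=\int_{y_q}^\infty\MSE_{\bh}(y)\dd y .
\]
\end{definition}

The lower limit is a quantile of the base distribution, as in \cite[Appendix~C]{SH} and~\cite{SH2}.
Integrals in $y$ run over $[y_q,\infty)$ unless stated otherwise. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The kernel $K$ has mean zero and finite positive variance.
The CDF $F_X$ is continuous, and twice continuously differentiable with density $f_X>0$ on $(y_0,x^*)$ for some $y_0<y_q$. For some $\gamma>-1$,
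\begin{equation}\label{eq:vM}
 \lim_{y\uparrow x^*}\frac{\bar F_X(y)f_X'(y)}{f_X(y)^2}=-1-\gamma .
\end{equation}
\end{assumption}

This von Mises condition is also the one used in \cite[Appendix~C]{SH}. It implies that $\gamma$ is the extreme value index \cite[Theorem~1.1.8]{dHF}.
We set $f_X=f_X'=0$ on $[x^*,\infty)$ and use the notation
\[
 U(x)=F_X^{-1}(1-1/x),\quad a(x)=xU'(x),\quad u_n=U(n),\quad a_n=a(n),\quad \mu_{K^l,p}=\int u^p\dd K^l(u),
\]
with $\mu_{K^0,p}=0$. Here $K^l$ is the $l$-th power of $K$, and $u_n,a_n$ are the location and scale of a block maximum.
The letter $Z$ denotes a standard normal variable and $\Phi$ its CDF.

\section{Exact expansions, stability and optimal bandwidths}\label{sec:main}

We first need the Taylor coefficients of the error without any large $n$ approximation.
For a block of size $n$ and $r\in\{1,2\}$, throw $rn$ balls independently and uniformly into $n$ boxes, and let $L_j$ be the number in box $j$. Put
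\[
 R=\#\{j:L_j\ge1\},\qquad S_p=\sum_j\mu_{K^{L_j},p},\qquad T=\sum_j\mu_{K^{L_j},1}^2,
\]
and define the following functions of $y$:
\begin{equation}\label{eq:E}
\begin{gathered}
 E_{0,r}=\E F_X^R,\qquad E_{1,r}=-f_X\,\E\big[S_1F_X^{R-1}\big],\\
 E_{2,r}=\tfrac12f_X'\,\E\big[S_2F_X^{R-1}\big]+\tfrac12f_X^2\,\E\big[(S_1^2-T)F_X^{R-2}\big].
\end{gathered}
\end{equation}
The bias and variance coefficients are
\begin{equation}\label{eq:bV}
\begin{gathered}
 b_0=E_{0,1}-F_X^n,\qquad b_1=E_{1,1},\qquad b_2=E_{2,1},\\
 V_1=E_{1,2}-2E_{0,1}E_{1,1},\qquad V_2=E_{2,2}-2E_{0,1}E_{2,1}-E_{1,1}^2 .
\end{gathered}
\end{equation}
A second index $k$ on $b_s$ or $V_s$ means that $n=n_k$.

\begin{theorem}[Exact Expansion]\label{thm:expansion}
Fix $m$ and the block sizes. As $h\to0$, each block satisfies
$\E G_{i,h}^r=E_{0,r}+hE_{1,r}+h^2E_{2,r}+o(h^2)$, with the remainder measured in $L^1[y_q,\infty)$. As $\bh\to0$,
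\[
 m^2\int(\MSE_{\bh}-\MSE_{\mathbf 0})\dd y=\mathbf c^T\bh+\bh^T\bQ\bh+o(|\bh|^2),
\]
where $c_k=\int(2\sum_jb_{0,j}b_{1,k}+V_{1,k})\dd y$ and
\begin{equation}\label{eq:Q}
 Q_{kl}=\int b_{1,k}b_{1,l}\dd y+\delta_{kl}D_k,\qquad
 D_k=\int\Big(2\sum_{j=1}^mb_{0,j}b_{2,k}+V_{2,k}\Big)\dd y .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:expansion}.
\end{proof}

The form of $\mathbf c$ and $\bQ$ is that of \cite[Theorem~2.2]{SH}, which proposes the bandwidth $-\frac12\bQ^{-1}\mathbf c$. What is new is \eqref{eq:E}.
We subtract $\MSE_{\mathbf 0}$ so that the statement also covers tails too heavy for $\MISE_q$ to be finite.

\subsection{Stability of the Optimal Bandwidth Selection}

\begin{lemma}[{\cite[Lemma~2.1]{SH}}]\label{lem:pd}
Let $m\ge2$ and $n_i=n$ for all $i$. Then $\bQ$ is positive definite if and only if $D=\int(2mb_0b_2+V_2)\dd y>0$.
\end{lemma}
\begin{proof}
The eigenvalues are $D$, with multiplicity $m-1$, and $D+m\int b_1^2\dd y$.
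\end{proof}

The kernel enters the threshold through two tilted versions of itself. For $r\in\{1,2\}$ let $W_r$ have the CDF $(\ee^{rK}-1)/(\ee^r-1)$, and put
\begin{gather*}
 \mu_r=\E W_r,\qquad s_r=\E W_r^2,\qquad v_r=s_r-\mu_r^2,\qquad \lambda_r=1-\ee^{-r},\qquad\lambda=\lambda_1,\\
 \theta=\frac{2\lambda}{1+\lambda}=0.7746\ldots,\qquad \tau=\frac{2\lambda}{\lambda_2}=1.4621\ldots
\end{gather*}
The two constants that matter are
\[
 A=s_1(1-\theta^{1+\gamma})-\tfrac12\mu_1^2(1-\theta^{2+\gamma}),\qquad B=v_1-\tau^\gamma v_2 .
\]

\begin{theorem}[Sharp Stability Threshold]\label{thm:stability}
Let $n_i=n$ for all $i$. There are sequences $A_n\to A$ and $B_n\to B$, not depending on $m$, such that
\begin{equation}\label{eq:D}
 D=\frac{C_0}{a_n}\,(B_n-mA_n),\qquad C_0=\frac{\Gamma(2+\gamma)}{2(2\lambda)^\gamma}.
\end{equation}
There is $\gamma_K\in(-1,-0.95)$, depending only on $K$, such that $A$ has the sign of $\gamma-\gamma_K$.
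Let $\gamma\ne\gamma_K$ and $m_*=B/A$. Then there is $n_0$ such that, for all $n\ge n_0$ and all $m\ge2$ with $m\neq m_*$,
\[
 \bQ\text{ is positive definite}\iff
 \begin{cases} m<m_* &\text{if }\gamma>\gamma_K,\\ m>m_* &\text{if }\gamma<\gamma_K.\end{cases}
\]
Moreover, for every kernel,
\begin{enumerate}
 \item[(i)] $m_*<5$ if $\gamma\ge-\frac12$;
 \item[(ii)] $m_*<3$ if $\gamma\ge0$;
 \item[(iii)] $m_*<2$ if $\gamma\ge0$ and $K$ is symmetric.
\end{enumerate}
There are smooth kernels with $m_*>4$ for some $\gamma>-\frac12$, and with $m_*>2$ for $\gamma=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stability}.
\end{proof}

The threshold depends on $F_X$ only through $\gamma$.
By (iii), with a Gaussian kernel and large blocks, no $m\ge2$ is stable for the normal, exponential, Pareto and Cauchy distributions tested in~\cite{SH}.

\subsection{The Gaussian Approximation and the Power Law}

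The coefficients in \cite[Appendix~A.2]{SH} are obtained by treating the kernel CDF of a block as a normal variable with the same mean and variance.
Put $\tilde\mu=\mu_{K^2,1}>0$ and $\tilde s=\mu_{K^2,2}$. The finite sums given there are the coefficients $\tilde E_{s,r}$ of $h^s$, $s\le2$, in $\E(x_h+\sqrt{w_h}\,Z)^{rn}$, where
\begin{equation}\label{eq:gauss}
 x_h=F_X+\tfrac12h^2\mu_{K,2}f_X',\qquad
 nw_h=F_X\bar F_X-h\tilde\mu f_X+h^2\big(\tfrac12\tilde s-\mu_{K,2}F_X\big)f_X' .
\end{equation}
Let $\tilde\bQ$ be formed from the $\tilde E_{s,r}$ through \eqref{eq:bV} and \eqref{eq:Q}. We use these sums as they stand, without the further simplifications made in~\cite{SH}. Define
\[
 \tilde A=\tilde s\big(1-(\tfrac23)^{1+\gamma}\big)-\tfrac12\tilde\mu^2\big(1-(\tfrac23)^{2+\gamma}\big),\qquad
 \tilde B=\frac{2\tilde\mu^2\,\Gamma(1+\gamma/2)}{3^{1+\gamma/2}\,\Gamma(2+\gamma)},\qquad
 M_n=\frac{n\,a(n)}{a(\sqrt n)} .
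\]

\begin{theorem}[Stability of the Gaussian Approximation]\label{thm:gauss}
Let $n_i=n$ for all $i$. If $\tilde A>0$, there is a sequence
\[
 \tilde m_n\sim(\tilde B/\tilde A)\,M_n
\]
such that, for all large $n$ and all $m\ge2$, the matrix $\tilde\bQ$ is positive definite if and only if $m<\tilde m_n$.
If $\tilde A<0$, then for all large $n$ it is positive definite for every $m\ge2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

The sequence $M_n$ is regularly varying with index $1+\gamma/2$, and $M_n\sim n^{1+\gamma/2}$ if $a(x)\sim cx^\gamma$. This recovers \eqref{eq:old} for $\tilde\bQ$.
For $K=\Phi$ we have $\tilde s=1$ and $\tilde\mu^2=1/\pi$, so $\tilde B/\tilde A=12/(6\pi-5)$ at $\gamma=0$.
For the exponential, normal and standard lognormal distributions, $M_n$ is asymptotic to
\[
 n,\qquad n/\sqrt2,\qquad (n/\sqrt2)\exp\big((\sqrt2-1)\sqrt{\log n}\big),
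\]
respectively. The correction in the Gumbel case can therefore exceed every power of $\log n$.

\begin{remark}
The moment approximation \cite[Lemma~A.1]{SH} is for a fixed order, but it is applied to orders up to $2n$.
Lemma~\ref{lem:P} below shows the effect. At $\bar F_X(y)=x/\sqrt n$ the approximate variance of $G_{i,0}(y)$ tends to $\ee^{-3x^2}$, although a variable in $[0,1]$ has variance at most $\frac14$.
The true variance tends to zero there. This range of $y$ produces the factor $M_n$.
\end{remark}

\subsection{Unequal Block Sizes}

Conjecture~2.1 of~\cite{SH} asserts that \eqref{eq:old}, with the mean block size $\bar n$ and a sufficient margin, ensures stability when the block sizes have a small coefficient of variation. For $u\ge0$ put
\[
 \Psi_r(u)=\frac{s_r}{(1+u)^{1+\gamma}}-\frac{\mu_r^2}{(1+u)^{2+\gamma}},
\]
and define $\tilde\Psi$ in the same way from $\tilde s$ and $\tilde\mu$. Let
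\[
 \Acal(u)=2^{1+\gamma}\big(\Psi_1(u)-\Psi_1(u/\lambda)\big),\qquad
 \tilde\Acal(u)=2^{1+\gamma}\big(\tilde\Psi(u)-\tilde\Psi(2u)\big),
\]
so that $\Acal(1)=A$ and $\tilde\Acal(1)=\tilde A$.

\begin{theorem}[Stability for Unequal Block Sizes]\label{thm:unequal}
Fix $\Lambda\ge1$ and consider block sizes with $\max_in_i\le\Lambda\min_in_i$.
\begin{enumerate}
\item[(i)] Suppose that $\tilde\Acal>0$ on $[1/\Lambda,\Lambda]$, which holds for every $\Lambda$ if $K=\Phi$ and $\gamma\ge-\frac12$. Let
\[
 \chi=\max_k\frac1{\tilde BM_{n_k}}\sum_{j=1}^m\tilde\Acal(n_j/n_k).
\]
For each $\epsilon>0$ there is $n_0$ such that, whenever $\min_in_i\ge n_0$, the matrix $\tilde\bQ$ is positive definite if $\chi\le1-\epsilon$ and is not if $\chi\ge1+\epsilon$.
\item[(ii)] If $\gamma\ge-\frac12$, there are $m_0$ and $n_0$ such that $\bQ$ is not positive definite whenever $m\ge m_0$ and $\min_in_i\ge n_0$. If $\Lambda$ is close enough to $1$, one can take $m_0=5$.
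\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unequal}.
\end{proof}

By (ii), the conjecture is false for $\bQ$.
In (i), regular variation gives $\chi\le Cm/M_{\bar n}$, and $\chi\sim m\tilde A/(\tilde BM_{\bar n})$ as $\Lambda\to1$ and $\bar n\to\infty$.
So the conjecture holds for $\tilde\bQ$ and comparable block sizes, with $M_{\bar n}$ in place of the pure power.

\subsection{Optimal Bandwidths without the Quadratic Approximation}

An indefinite $\bQ$ means that the expansion at $\bh=0$ cannot locate a good bandwidth. It does not mean that there is none.
We therefore optimize $\MISE_q$ directly, for the Gaussian kernel.
An error of constant size across the range of the block maximum costs order $a_n$, so the goal is $\MISE_q=o(a_n)$.
In the Gumbel case we assume
\begin{equation}\label{eq:G}
 \liminf_{n\to\infty}\ \inf_{\sqrt n\le x\le n}a(x)/a(n)>0 .
\end{equation}
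This holds when $a(x)\sim c(\log x)^\beta$, and hence for the normal distribution and all gamma and Weibull distributions.

\begin{theorem}[Optimal Bandwidths]\label{thm:opt}
Let $K=\Phi$ and $n_i=n\to\infty$, and let the bandwidths be deterministic.
\begin{enumerate}
\item[(i)] If $\gamma<0$, then $\liminf_n a_n^{-1}\inf_m\inf_{\bh}\MISE_q(\bh)>0$.
\item[(ii)] Let $\gamma=0$, assume \eqref{eq:G}, and let $m\to\infty$ at any rate. The equation $\lambda\,\E\ee^{\eta W_1}=1$ has a unique positive root $\eta_*$, and a common bandwidth $h\sim\eta_*a_n$ gives $\MISE_q=o(a_n)$.
Conversely, if $\MISE_q(\bh)=o(a_n)$, then for each $\epsilon>0$ all but $o(m)$ of the $h_i$ satisfy $|h_i/a_n-\eta_*|<\epsilon$.
\item[(iii)] Let $0<\gamma<1$, so that $a_n\sim\gamma u_n$, and fix $m$. Let $z_1>\dots>z_m>0$ be defined by
\begin{equation}\label{eq:zk}
 2(k-1)\,\ee^{z_k/\ee}+\ee^{(1-\ee^{-1}+\ee^{-2})z_k}=2m .
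\end{equation}
Then $u_n^{-1}\inf_{\bh}\MISE_q(\bh)$ converges to a limit $J_m\le C_\gamma/m$.
A sequence of bandwidth vectors attains this limit if and only if its increasingly ordered coordinates satisfy
\[
 h_{(k)}\sim\frac{z_k^{-\gamma}\,u_n}{\sqrt{2\log n}},\qquad k=1,\dots,m .
\]
With a common bandwidth, $\liminf_n\MISE_q/u_n\ge c_\gamma>0$. The constants $c_\gamma$ and $C_\gamma$ depend only on $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Part (ii) is a bandwidth rule with no growth restriction on $m$.
In part (iii) the blocks are identically distributed, yet their optimal bandwidths are all different.
For equal block sizes the vector $-\frac12\bQ^{-1}\mathbf c$ has equal coordinates, with either set of coefficients. When it is an admissible bandwidth, it therefore loses a factor of order at least $m$.

\section{Data transformations}\label{sec:transforms}

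A logarithmic transformation is recommended in \cite[Section~3]{SH} on qualitative grounds.
Theorem~\ref{thm:opt} supplies a reason and a bandwidth: the logarithm moves a heavy tail into the Gumbel case, where one common bandwidth suffices.

\begin{corollary}[Consistency on the Logarithmic Scale]
Let the observations be positive and $\gamma>0$. Let $\hat F^{\log}$ be the DDEVD estimator computed from the $\log X_{ij}$, with $n_i=n$, $K=\Phi$ and a common deterministic bandwidth $h\to\eta_*\gamma$.
If $m,n\to\infty$ at any rates, then $\sup_{y>0}|\hat F^{\log}(\log y)-F(y)|\to0$ in probability.
\end{corollary}
\begin{proof}
Condition \eqref{eq:vM} is equivalent to $xa'(x)/a(x)\to\gamma$.
The scale function of $\log X_{11}$ is $a^{\log}=a/U$, which tends to $\gamma$ by \cite[Lemma~1.2.9]{dHF}.
Also $x(a^{\log})'/a^{\log}=xa'/a-a/U\to0$. So the transformed data satisfy Assumption~\ref{ass} with index $0$, and they satisfy \eqref{eq:G}.
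Appendix~\ref{app:light} shows that the rescaled estimator and the rescaled target converge pointwise, in probability, to $\exp(-\ee^{-x})$.
Both are CDFs and the limit is a continuous CDF, so the convergence is uniform.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For large equal blocks and $\gamma\ge-\frac12$, the Hessian of the $q$-MISE is positive definite for at most four blocks, and Theorem~\ref{thm:stability} gives the exact threshold.
The law $n^{1+\gamma/2}$ describes the Gaussian approximation of this Hessian.
Neither threshold decides whether the estimator is accurate. By Theorem~\ref{thm:opt}, that depends on the tail type and on bandwidths chosen outside the quadratic approximation.

\subsection{Open problems and future work}

\paragraph{Stability theory.}
The borderline cases $m=m_*$, $\gamma=\gamma_K$ and $\tilde A=0$ are not decided here.
We also give no bound on $n_0$, so our results make no claim about the particular data sets of~\cite{SH2}.

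\paragraph{Bandwidth selection.}
The bandwidths of Theorem~\ref{thm:opt} depend on $a_n$, $u_n$ and $\gamma$. Their plug-in versions remain to be analysed, as do other kernels and Gumbel tails that violate \eqref{eq:G}.

\appendix

\section{Proof of Theorem~\ref{thm:expansion}}\label{app:expansion}

In all appendices $t=\bar F_X(y)\in(0,1-q]$ for $y_q\le y<x^*$. The positive constants $c,C$ may change from line to line.

\subsection{Regularity of the tail}

Let $\varphi(t)=f_X(F_X^{-1}(1-t))$. Then $\varphi'(t)=-f_X'(y)/f_X(y)$ and $a(x)=1/(x\varphi(1/x))$.
Condition \eqref{eq:vM} says that $t\varphi'(t)/\varphi(t)\to1+\gamma$ as $t\to0$.
Integrating this relation shows that $\varphi$ is regularly varying at $0$ with index $1+\gamma$, and that $a$ is regularly varying with index $\gamma$.
It also gives the Potter bounds: for each $\epsilon>0$ and all $t,t'\in(0,1-q]$,
\begin{equation}\label{eq:potter}
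 \frac{\varphi(t)}{\varphi(t')}\le C_\epsilon\max\Big\{(t/t')^{1+\gamma-\epsilon},(t/t')^{1+\gamma+\epsilon}\Big\},\qquad
 |\varphi'(t)|\le C\frac{\varphi(t)}t .
\end{equation}
Since $\gamma>-1$, we get $f_X(y)\to0$ as $y\uparrow x^*$, and $\int|f_X'|\dd y=\int_0^{1-q}|\varphi'|\dd t<\infty$.
Hence, for some $\delta>0$, the density is bounded and absolutely continuous on $[y_q-\delta,\infty)$, with integrable derivative.

\subsection{Expansion of the moments}

Norms are taken on $[y_q,\infty)$. For real $u$ let $\Delta_u=F_X(\cdot-u)-F_X$. Then
\[
 \|\Delta_u\|_1\le|u|,\qquad\|\Delta_u\|_\infty\le C|u|,\qquad
 \big\|\Delta_u+uf_X-\tfrac12u^2f_X'\big\|_1=u^2\omega(u),
\]
where $\omega$ is bounded and $\omega(u)\to0$ as $u\to0$.
For $|u|\le\delta$ the last statement follows from Taylor's formula and the continuity of translations in $L^1$. For $|u|>\delta$ it follows from the triangle inequality.

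For $l\ge1$ put $d_{l,h}(y)=\E K^l((y-X_{11})/h)-F_X(y)=\int\Delta_{hu}(y)\dd K^l(u)$. By dominated convergence,
\[
 \|d_{l,h}\|_1+\|d_{l,h}\|_\infty=\Ocal(h),\qquad
 \big\|d_{l,h}+h\mu_{K^l,1}f_X-\tfrac12h^2\mu_{K^l,2}f_X'\big\|_1=o(h^2).
\]
Up to $\Ocal(h^3)$ in $L^1$, a product of two such functions is therefore the product of their linear terms, and a product of three or more vanishes.
The multinomial theorem and independence give the identity
\[
 \E G_{i,h}^r=\E\prod_{j:L_j\ge1}\big(F_X+d_{L_j,h}\big).
\]
Expanding the product yields \eqref{eq:E}, because the sum of $\mu_{K^{L_j},1}\mu_{K^{L_{j'}},1}$ over $j<j'$ is $(S_1^2-T)/2$.
Finally,
\[
 m^2\MSE_{\bh}=\Big(\sum_i\big(\E G_{i,h_i}-F_X^{n_i}\big)\Big)^2+\sum_i\Big(\E G_{i,h_i}^2-(\E G_{i,h_i})^2\Big)
\]
is a polynomial in $F_X$ and the $d_{l,h_i}$. The same rules for products apply, and collecting the terms of degree one and two gives $\mathbf c$ and $\bQ$. \qed

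\section{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

\subsection{Used methods}

The substitution $z=nt$ is taken from~\cite{SH}. We combine it with dominated convergence.

\begin{lemma}\label{lem:int}
Let $\nu\to\infty$. Suppose that $|g_\nu(t)|\le C\ee^{-c\nu t}$ and that $g_\nu(z/\nu)\to g(z)$ for every $z>0$. Then
\begin{align*}
 a(\nu)\int\nu^2f_X^2\,g_\nu(t)\dd y&\to\int_0^\infty z^{1+\gamma}g(z)\dd z,\\
 a(\nu)\int\nu f_X'\,g_\nu(t)\dd y&\to-(1+\gamma)\int_0^\infty z^{\gamma}g(z)\dd z .
\end{align*}
\end{lemma}
\begin{proof}
With $z=\nu t$, the left sides are the integrals over $(0,\nu(1-q)]$ of
\[
 \frac{\varphi(z/\nu)}{\varphi(1/\nu)}\,g_\nu(z/\nu)
 \qquad\text{and}\qquad
 -\frac{(z/\nu)\varphi'(z/\nu)}{\varphi(z/\nu)}\cdot\frac{\varphi(z/\nu)}{z\,\varphi(1/\nu)}\,g_\nu(z/\nu).
\]
These converge pointwise, and \eqref{eq:potter} with $\epsilon<1+\gamma$ gives integrable majorants.
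\end{proof}

\begin{lemma}\label{lem:poisson}
For a block of size $n$ we can write
\[
 E_{0,r}=g_0,\qquad E_{1,r}=-nf_Xg_1,\qquad 2E_{2,r}=nf_X'g_2+n^2f_X^2g_3,
\]
where the $g_j$ are functions of $t$, depending on $n$ and $r$, with $|g_j|\le C\ee^{-\lambda_rnt}$. If $n\to\infty$ and $nt\to z$, then
\[
 (g_0,g_1,g_2,g_3)\to\ee^{-\lambda_rz}\,\big(1,\ \lambda_r\mu_r,\ \lambda_rs_r,\ \lambda_r^2\mu_r^2\big).
\]
\end{lemma}
\begin{proof}
The CDF $K^l$ is that of a maximum of $l$ kernel variables, so $\mu_{K^l,1}^2\le\mu_{K^l,2}\le l\mu_{K,2}$. Hence $|S_1|$, $S_2$ and $T$ are at most $Cn$.
If $Y$ is binomial with parameters $n$ and $t$, then
\[
 \E F_X^R=\E G_{i,0}^r=\E(1-Y/n)^{rn}\le\E\ee^{-rY}=(1-\lambda_rt)^n\le\ee^{-\lambda_rnt}.
\]
Together with $F_X\ge q$ and \eqref{eq:E}, this proves the bounds.

The $L_j$ are exchangeable, each of their moments is bounded in $n$, and $(L_1,L_2)$ converges in law to two independent Poisson variables of mean $r$.
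Computing means and variances shows that, in probability, $R/n\to\lambda_r$ and
\[
 \frac{S_p}n\to\sum_{l\ge1}\ee^{-r}\frac{r^l}{l!}\,\mu_{K^l,p}=\lambda_r\E W_r^p,\qquad p=1,2 .
\]
The last equality holds because $\sum_{l\ge1}\ee^{-r}r^lK^l/l!=\lambda_r(\ee^{rK}-1)/(\ee^r-1)$.
Also $T/n^2\to0$, and $(1-t)^{R-j}\to\ee^{-\lambda_rz}$ in probability for $j=0,1,2$. Bounded convergence finishes the proof.
\end{proof}

\subsection{Asymptotic Analysis of $D$}

Let $\omega_n(t)$ be uniformly bounded, with $\omega_n(z/n)\to\ee^{-\lambda_ruz}$ for some $u\ge0$. The two lemmas give
\begin{align}
 2a_n\int\omega_nE_{2,r}\dd y&\to-\Gamma(2+\gamma)\,\lambda_r^{-\gamma}\,\Psi_r(u),\label{eq:master}\\
 a_n\int b_1^2\dd y&\to\Gamma(2+\gamma)\,\lambda^2\mu_1^2\,(2\lambda)^{-2-\gamma}=\tfrac12C_0\mu_1^2 .\label{eq:b1}
\end{align}
At $t=z/n$ we have $b_0\to\ee^{-\lambda z}-\ee^{-z}$. So \eqref{eq:master} with $r=1$ and $u=1,1/\lambda$ yields
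\[
 2a_n\int b_0b_2\dd y\to-\Gamma(2+\gamma)\lambda^{-\gamma}\big(\Psi_1(1)-\Psi_1(1/\lambda)\big)=-C_0A .
\]
For the three terms of $V_2$, use \eqref{eq:master} with $(r,u)=(2,0)$, then with $(r,u)=(1,1)$, and then \eqref{eq:b1}:
\[
 a_n\int V_2\dd y\to C_0\Big(-\tau^\gamma v_2+\big(s_1-\tfrac12\mu_1^2\big)-\tfrac12\mu_1^2\Big)=C_0B .
\]
This proves \eqref{eq:D}.
If $A\ne0$, then for large $n$ the number $A_n$ has the sign of $A$, and every integer $m\ne m_*$ lies on the same side of $B_n/A_n$ as of $m_*$.
By Lemma~\ref{lem:pd}, $\bQ$ is then positive definite if and only if $A(m_*-m)>0$.

\subsection{Bounds that hold for every kernel}

Let $\xi=K^{-1}$ on $(0,1)$, so that $\int_0^1\xi=0$. Then $\E W_r^p=\int_0^1\xi^p\rho_r$ with the probability density
\[
 \rho_r(x)=\frac{r\,\ee^{r(x-1/2)}}{2\sinh(r/2)},\qquad\text{and we put}\quad
 I_r=\int_0^1\frac1{\rho_r}=\Big(\frac{\sinh(r/2)}{r/2}\Big)^2 .
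\]
Since $\rho_1$ is strictly increasing and $\xi$ is nondecreasing and not constant, $\mu_1>0$.
Applying the Cauchy--Schwarz inequality to $\mu_r=\int\xi(\rho_r-1/I_r)$ gives
\begin{equation}\label{eq:CS}
 \mu_r^2\le s_r\int_0^1\frac{(\rho_r-1/I_r)^2}{\rho_r}=s_r\,(1-1/I_r).
\end{equation}
As $I_1=1.0861\ldots$, the ratio $\varrho=\mu_1^2/s_1$ lies in $(0,0.08)$.

Write $p=1+\gamma$. Concavity of $x\mapsto1-\theta^x$ gives $1-\theta^{p+1}\le\frac{p+1}p(1-\theta^p)$, and so
\begin{equation}\label{eq:Alow}
 A\ge s_1(1-\theta^p)\Big(1-\frac{p+1}{2p}\varrho\Big).
\end{equation}
The function $A=s_1\big(1-\frac12\varrho-\theta^p(1-\frac12\theta\varrho)\big)$ is strictly increasing in $p$ and negative at $p=0$. By \eqref{eq:Alow} it is positive at $p=0.05$. This gives $\gamma_K$.

Next, $\rho_2(x)/\rho_1(x)=\tau\ee^{x-1}\ge\tau/\ee$, so $v_2=\int(\xi-\mu_2)^2\rho_2\ge(\tau/\ee)v_1$.
Thus $B\le s_1(1-\varrho)(1-\tau^p/\ee)$, and for $p\ge\frac12$,
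\[
 m_*\le\frac{1-\varrho}{1-\frac{p+1}{2p}\varrho}\;\Xi(p),\qquad \Xi(p)=\frac{(1-\tau^p/\ee)_+}{1-\theta^p}.
\]
The function $\Xi$ is nonincreasing, with $\Xi(\frac12)=4.63\ldots$ and $\Xi(1)=2.05\ldots$.
The first factor is at most $0.92/0.88$ for $p\ge\frac12$, and at most $1$ for $p\ge1$.
Hence $m_*<4.86$ in case (i) and $m_*<2.06$ in case (ii).

If $K$ is symmetric, then $\xi^2$ is symmetric about $\frac12$ almost everywhere.
In the integral for $s_r$ we may then replace $\ee^{r(x-1/2)}$ by $\cosh(r(x-\frac12))$, which increases with $r$. It follows that
$s_2\ge s_1\cdot2\sinh(\frac12)/\sinh1$. By \eqref{eq:CS},
\[
 v_2\ge\frac{s_2}{I_2}\ge\frac{s_1}{\cosh(\frac12)\sinh^21}>0.64\,s_1 .
\]
For $\gamma\ge0$ this gives $B\le0.36\,v_1$, while \eqref{eq:Alow} gives $A\ge(1-\theta)v_1>0.22\,v_1$. This proves (iii).

For sharpness, let $K$ put mass $\epsilon$ at $\epsilon-1$ and mass $1-\epsilon$ at $\epsilon$.
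As $\epsilon\to0$ we have $s_r\sim\rho_r(0)\epsilon$ and $\mu_r=\Ocal(\epsilon)$. So $\varrho\to0$, $v_2/v_1\to\tau/\ee$, and $m_*\to\Xi(p)$ for $\frac12\le p\le1$.
Now $\Xi(p)>4$ for $p$ slightly above $\frac12$, and $\Xi(1)>2$.
Convolution with a narrow centred normal law makes $K$ smooth. It changes $\xi$ arbitrarily little in $L^2(0,1)$, so these strict inequalities persist. \qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Let $w=t(1-t)/n$ and $P_N=\E(1-t+\sqrt wZ)^N$.
The polynomials $\Pi_N(x,w)=\E(x+\sqrt wZ)^N$ satisfy $\partial_x\Pi_N=N\Pi_{N-1}$ and $\partial_w\Pi_N=\binom N2\Pi_{N-2}$.
With $N=rn$, \eqref{eq:gauss} therefore gives
\begin{equation}\label{eq:Etilde}
\begin{gathered}
 \tilde E_{0,r}=P_N,\qquad\tilde E_{1,r}=-\frac{\tilde\mu f_X}n\binom N2P_{N-2},\\
 \tilde E_{2,r}=f_X'\Big[\frac N2\mu_{K,2}P_{N-1}+\frac{\tilde s/2-\mu_{K,2}F_X}n\binom N2P_{N-2}\Big]
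 +\frac{\tilde\mu^2f_X^2}{2n^2}\binom N2\binom{N-2}2P_{N-4}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:P}
Let $0\le j\le4$ and $n\ge5$. Then $|P_{n-j}|\le C\ee^{-nt/2}$ and $|P_{2n-j}|\le2\ee^{-nt^2}$.
As $n\to\infty$, we have $P_{n-j}\to\ee^{-z/2}$ if $nt\to z$, and $P_{2n-j}\to\ee^{-3x^2}$ if $\sqrt n\,t\to x$.
\end{lemma}
\begin{proof}
Let $1\le N\le2n$, $Y=-t+\sqrt wZ$ and $\Omega=\E\ee^{NY}=\exp(-Nt+N^2w/2)$. Exponential tilting gives
\[
 \E(1+Y)_+^N=\Omega\;\E\big[\big((1+Y^*)_+\,\ee^{-Y^*}\big)^N\big],\qquad Y^*=Y+Nw,
\]
and the variable in square brackets lies in $[0,1]$.
As $1+Y$ is symmetric about a positive number, its negative part satisfies $\E(1+Y)_-^N\le\E(1+Y)_+^N$. Hence $|P_N|\le2\Omega$.
The bounds follow from $\Omega\le\ee^{-Nt/2}$ for $N\le n$ and $\Omega\le\ee^{-Nt^2}$ for $N\le2n$.

The negative part does not affect the limits, since $x\le\ee^{x-1}$ gives $\E(1+Y)_-^N\le\E\ee^{-N(2+Y)}\le\ee^{-2N(1-t)}$.
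If $N=n-j$ and $nt\to z$, then $\Omega\to\ee^{-z/2}$ and $\sqrt nY^*\to0$ in probability, so the bracket tends to $1$.
If $N=2n-j$ and $\sqrt n\,t\to x$, then $\Omega\to\ee^{-2x^2}$ and $\sqrt nY^*\to x$ in probability, so the bracket tends to $\ee^{-x^2}$.
Bounded convergence applies in both cases.
\end{proof}

By \eqref{eq:Etilde} and Lemma~\ref{lem:P}, the conclusion of Lemma~\ref{lem:poisson} holds for the $\tilde E_{s,1}$, with $(\lambda_1,\mu_1,s_1)$ replaced by $(\frac12,\tilde\mu,\tilde s)$.
For uniformly bounded $\omega_n$ with $\omega_n(z/n)\to\ee^{-uz/2}$, Lemma~\ref{lem:int} gives
\begin{equation}\label{eq:master2}
 2a_n\int\omega_n\tilde E_{2,1}\dd y\to-\Gamma(2+\gamma)\,2^\gamma\,\tilde\Psi(u),\qquad a_n\int\tilde b_1^2\dd y=\Ocal(1).
\end{equation}
Since $\tilde b_0\to\ee^{-z/2}-\ee^{-z}$, we obtain
\begin{equation}\label{eq:bb}
 2a_n\int\tilde b_0\tilde b_2\dd y\to-\tfrac12\Gamma(2+\gamma)\tilde A,\qquad
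 a_n\int(\tilde V_2-\tilde E_{2,2})\dd y=\Ocal(1).
\end{equation}

Next, $\tilde E_{2,2}=nf_X'g_4+n^2f_X^2g_5$ with $|g_4|,|g_5|\le C\ee^{-nt^2}\le C\ee^{-\sqrt n\,t}$.
Both functions converge at $t=x/\sqrt n$, and the limit of $g_5$ is $2\tilde\mu^2\ee^{-3x^2}$.
Apply Lemma~\ref{lem:int} with $\nu=\sqrt n$. The first term integrates to $\Ocal(\sqrt n/a(\sqrt n))$. The integral of the second is asymptotic to
\[
 \frac n{a(\sqrt n)}\,2\tilde\mu^2\int_0^\infty x^{1+\gamma}\ee^{-3x^2}\dd x
 =\frac n{a(\sqrt n)}\cdot\frac{\tilde\mu^2\,\Gamma(1+\gamma/2)}{3^{1+\gamma/2}} .
\]
As $M_n\to\infty$, it follows that
\begin{equation}\label{eq:VV}
 a_n\int\tilde V_2\dd y\sim\tfrac12\Gamma(2+\gamma)\tilde BM_n .
\end{equation}
Lemma~\ref{lem:pd} applies to $\tilde\bQ$ as well. If $\tilde A>0$, take $\tilde m_n=-\int\tilde V_2\dd y\big/\big(2\int\tilde b_0\tilde b_2\dd y\big)$ and use \eqref{eq:bb} and \eqref{eq:VV}.
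If $\tilde A<0$, both integrals are positive for large $n$. \qed

\section{Proof of Theorem~\ref{thm:unequal}}\label{app:unequal}

Let $n_k\to\infty$ and $n_j/n_k\to u\in[1/\Lambda,\Lambda]$. At $t=z/n_k$ we have
$b_{0,j}\to\ee^{-\lambda uz}-\ee^{-uz}$ and $\tilde b_{0,j}\to\ee^{-uz/2}-\ee^{-uz}$. By \eqref{eq:master} and \eqref{eq:master2},
\[
 2a(n_k)\int b_{0,j}b_{2,k}\dd y\to-C_0\Acal(u),\qquad
 2a(n_k)\int\tilde b_{0,j}\tilde b_{2,k}\dd y\to-\tfrac12\Gamma(2+\gamma)\tilde\Acal(u).
\]
Each integral depends only on $(n_j,n_k)$, and $[1/\Lambda,\Lambda]$ is compact. Hence, as $\min_in_i\to\infty$,
\begin{align}
 a(n_k)D_k&=C_0\Big(B+o(1)-\sum_j\big(\Acal(n_j/n_k)+o(1)\big)\Big),\label{eq:Dk}\\
 a(n_k)\tilde D_k&=\tfrac12\Gamma(2+\gamma)\Big(\tilde BM_{n_k}(1+o(1))-\sum_j\big(\tilde\Acal(n_j/n_k)+o(1)\big)\Big),\label{eq:Dktilde}
\end{align}
where every $o(1)$ is uniform in $j$, $k$ and $m$.

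\emph{Part (i).} The function $\tilde\Acal$ is bounded away from zero on $[1/\Lambda,\Lambda]$, so all errors in \eqref{eq:Dktilde} are relative errors.
If $\chi\le1-\epsilon$, every $\tilde D_k$ is positive. Then $\tilde\bQ$ is a Gram matrix plus a positive diagonal matrix.
If $\chi\ge1+\epsilon$, some $k$ has $a(n_k)\tilde D_k\le-cM_{n_k}$. Since $a(n_k)\int\tilde b_{1,k}^2\dd y=\Ocal(1)$, this gives $\tilde Q_{kk}<0$.
Finally, $\tilde\Psi$ is strictly decreasing, and so $\tilde\Acal>0$ on $(0,\infty)$, whenever $(1+\gamma)\tilde s>(2+\gamma)\tilde\mu^2$.
For $K=\Phi$ and $\gamma\ge-\frac12$ this holds because $(2+\gamma)/(1+\gamma)\le3<\pi$.

\emph{Part (ii).} Since $3\mu_1^2<s_1$, the same argument shows that $\Acal_0=\min_{[1/\Lambda,\Lambda]}\Acal$ is positive.
By \eqref{eq:Dk} and \eqref{eq:b1}, the diagonal of $\bQ$ is negative for large blocks and all $m\ge m_0$, provided $m_0\Acal_0>B+\frac12\mu_1^2$.

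For the last claim, take any sequence of configurations with $m\ge5$, $\min_in_i\to\infty$ and $\max_in_i/\min_in_i\to1$.
By \eqref{eq:Dk} and Theorem~\ref{thm:stability}(i), $\limsup a(n_1)D_k\le C_0(B-5A)<0$ for $k=1,2$.
Lemmas~\ref{lem:int} and~\ref{lem:poisson} give $a(n_1)\int(b_{1,1}-b_{1,2})^2\dd y\to0$.
So the quadratic form of $\bQ$ at $(1,-1,0,\dots,0)$, which equals $D_1+D_2+\int(b_{1,1}-b_{1,2})^2\dd y$, is eventually negative.
As the sequence was arbitrary, the claim follows. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\subsection{Estimates that are uniform in the bandwidth}

Write $G_h=G_{1,h}=(1-Y/n)^n$, where $Y=\sum_j\big(1-K((y-X_{1j})/h)\big)$, and put
\[
 \Theta_r(h,y)=n\,\E\bar F_X(y-hW_r).
\]
Since $1-\ee^{-r(1-K(u))}=\lambda_r\Prob(W_r>u)$, we have $\E\ee^{-rY}=(1-\lambda_r\Theta_r/n)^n$.
Using twice that $0\le\ee^{-x}-(1-x/n)^n\le1/n$ for $0\le x\le n$, we find
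\begin{equation}\label{eq:unif}
 \big|\E G_h^r(y)-\ee^{-\lambda_r\Theta_r(h,y)}\big|\le3/n\qquad\text{for all }h,y\text{ and }r=1,2 .
\end{equation}
Also $\E G_h\le\ee^{-\lambda\Theta_1}$, $\Theta_1\ge\Prob(W_1\ge0)\,n\bar F_X(y)$ and $1-G_h\le Y$.
As $\MSE_{\bh}\le\E|\hat F_{\bh}-F|$, this gives
\begin{equation}\label{eq:msebounds}
 \MSE_{\bh}(y)\le2\ee^{-cn\bar F_X(y)},\qquad
 \MSE_{\bh}(y)\le n\bar F_X(y)+\max_in\,\E\bar F_X(y-h_iZ).
\end{equation}
With $z=n\bar F_X(y)$ we have $|\mathrm dy/\mathrm dz|=a_n\varphi(1/n)/\varphi(z/n)$. For $\gamma<1$, $L\ge1$ and large $n$, \eqref{eq:potter} therefore yields
\begin{equation}\label{eq:tails}
 \int_{y_q}^{U(n/L)}\ee^{-cn\bar F_X}\dd y\le Ca_n\ee^{-cL},\qquad
 \int_{U(nL)}^\infty n\bar F_X\dd y\le Ca_nL^{-(1-\gamma)/2},
\end{equation}
with $C$ independent of $L$.

\subsection{The cases $\gamma<0$ and $\gamma=0$}\label{app:light}

Let $\zeta_n(x)=n\bar F_X(u_n+a_nx)$. Regular variation of $a$ gives $(U(nx)-u_n)/a_n\to\int_1^xs^{\gamma-1}\dd s$.
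By inversion, $\zeta_n$ converges locally uniformly to $\zeta(x)=(1+\gamma x)_+^{-1/\gamma}$, read as $\ee^{-x}$ for $\gamma=0$ \cite[Theorem~1.1.6]{dHF}.
In particular $F(u_n+a_nx)\to\ee^{-\zeta(x)}$.

Condition \eqref{eq:G} also holds for $\gamma<0$, because $a$ is then eventually decreasing.
Let $x>0$ and write $\zeta_n(-x)=\ee^s$, so that $0<s\le\log n$. Then $U(n\ee^{-s/2})\ge u_n-a_nx$, and \eqref{eq:G} gives
\[
 a_nx\ge\int_{n\ee^{-s/2}}^n\frac{a(v)}v\dd v\ge c\,a_ns .
\]
Hence, for all large $n$,
\begin{equation}\label{eq:dom}
 \zeta_n(x)\le\ee^{C|x|}\qquad\text{for all real }x .
\end{equation}

The density of $W_1$ lies between two positive multiples of the normal density.
If $\eta_n\to\eta\in[0,\infty]$, then
\begin{equation}\label{eq:H}
 \E G_{\eta_na_n}(u_n+a_nx)\to H(\eta,x):=\exp\big(-\lambda\,\E\zeta(x-\eta W_1)\big),\qquad H(\infty,x):=0 .
\end{equation}
For finite $\eta$ this follows from \eqref{eq:unif}, \eqref{eq:dom} and dominated convergence.
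For $\eta=\infty$ it follows from $\Theta_1\ge\Prob(W_1>1)\zeta_n(x-\eta_n)\to\infty$.
Since $[0,\infty]$ is compact, the convergence is uniform in $\eta$ and $H(\cdot,x)$ is continuous.

Suppose that $\MISE_q(\bh)=o(a_n)$ along a subsequence, with arbitrary $m=m_n$.
Let $\pi$ be any weak limit point on $[0,\infty]$ of the empirical distributions of the $h_i/a_n$.
Fatou's lemma, applied to the squared bias, gives
\begin{equation}\label{eq:mix}
 \int H(\eta,x)\,\pi(\mathrm d\eta)=\ee^{-\zeta(x)}\qquad\text{for almost every }x .
\end{equation}

Let $\gamma<0$. For $x>1/|\gamma|$ the right side is $1$, while $H(\eta,x)<1$ for every $\eta>0$. So $\pi$ is concentrated at $0$.
Then \eqref{eq:mix} reads $\ee^{-\lambda\zeta}=\ee^{-\zeta}$ almost everywhere, which is false. This proves (i).

Let $\gamma=0$. Then $H(\eta,x)=\exp(-\psi(\eta)\ee^{-x})$ with $\psi(\eta)=\lambda\E\ee^{\eta W_1}$.
The function $\psi$ is convex, with $\psi(0)=\lambda<1$ and $\psi'(0)=\lambda\mu_1>0$. So it increases strictly to $\infty$, and $\eta_*$ exists and is unique.
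By continuity, \eqref{eq:mix} holds for all $x$. Taking $\ee^{-x}=1$ and $\ee^{-x}=2$ shows that $\ee^{-\psi}$ has mean $\ee^{-1}$ and variance zero under $\pi$.
Thus $\pi$ is concentrated at $\eta_*$, which proves the converse in (ii).

Now let $h_i=\eta_na_n$ for all $i$, with $\eta_n\to\eta_*$ and $m\to\infty$.
At $y=u_n+a_nx$ the bias tends to zero by \eqref{eq:H}, and the variance is at most $1/m$.
So any bounded range of $x$ contributes $o(a_n)$ to $\MISE_q$.
The range $y\le U(n/L)$ contributes at most $Ca_n\ee^{-cL}$, by \eqref{eq:msebounds} and \eqref{eq:tails}.
For the right tail put $\Upsilon_n(v)=\int_v^\infty\zeta_n$. By \eqref{eq:tails} and \eqref{eq:dom}, $\Upsilon_n(v)\to\ee^{-v}$ locally uniformly and $\Upsilon_n(v)\le C\ee^{C|v|}$.
So the contribution of $x>L$, divided by $a_n$, is at most
\[
 \Upsilon_n(L)+\E\Upsilon_n(L-\eta_nZ)\to\ee^{-L}\big(1+\ee^{\eta_*^2/2}\big).
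\]
Letting $L\to\infty$ completes the proof of (ii).

\subsection{The case $0<\gamma<1$}

Here $a_n/u_n\to\gamma$, and $n\bar F_X(xu_n)\to z:=x^{-1/\gamma}$ locally uniformly in $x>0$ \cite[Theorem~1.2.1 and Lemma~1.2.9]{dHF}.
Put $\ell_n=\sqrt{2\log n}$. The density of $W_r$ is comparable to the normal density, so for $0<\epsilon<1$,
\[
 n\Prob\big(W_r>(1-\epsilon)\ell_n\big)\to\infty,\qquad n\Prob\big(W_r>(1+\epsilon)\ell_n\big)\to0 .
\]
Let $h=\kappa_nu_n/\ell_n$ with $\kappa_n\to\kappa\in[0,\infty]$. If $0<x<\kappa$, then for small $\epsilon$ and large $n$,
\[
 \Theta_r(h,xu_n)\ge n\,\bar F_X(-\epsilon u_n)\,\Prob\big(W_r>(1-\epsilon)\ell_n\big)\to\infty .
\]
If $x>\kappa$, choose $x'\in(\kappa,x)$. The event $\kappa_nW_r/\ell_n>x'$ has probability $o(1/n)$.
Outside this event, $n\bar F_X(xu_n-hW_r)\le n\bar F_X((x-x')u_n)=\Ocal(1)$. Since $\kappa_nW_r/\ell_n\to0$, bounded convergence gives $\Theta_r(h,xu_n)\to z$.
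By \eqref{eq:unif},
\begin{equation}\label{eq:switch}
 \E G_h^r(xu_n)\to\mathbf 1\{x>\kappa\}\,\ee^{-\lambda_rz}\qquad(x>0,\ x\ne\kappa).
\end{equation}
For a common bandwidth, pass to a subsequence along which $\kappa_n$ converges, and apply Fatou's lemma to the squared bias. This gives the last claim of (iii), with
\[
 c_\gamma=\int_0^\infty\min\big\{\ee^{-2z},(\ee^{-\lambda z}-\ee^{-z})^2\big\}\dd x>0 .
\]

Now suppose that $h_i\ell_n/u_n\to\kappa_i\in[0,\infty]$ for each $i$, and let $k(x)=\#\{i:\kappa_i<x\}$.
By \eqref{eq:switch}, $\MSE_{\bh}(xu_n)\to\Rcal_{k(x)}(z)$ for almost every $x>0$, where
\[
 \Rcal_k(z)=\Big(\frac km\ee^{-\lambda z}-\ee^{-z}\Big)^2+\frac k{m^2}\big(\ee^{-\lambda_2z}-\ee^{-2\lambda z}\big),\qquad0\le k\le m .
\]
Subtracting consecutive terms gives
\[
 m^2\ee^{(1+\lambda)z}\big(\Rcal_k(z)-\Rcal_{k-1}(z)\big)=2(k-1)\ee^{z/\ee}+\ee^{(1-\ee^{-1}+\ee^{-2})z}-2m .
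\]
The right side increases strictly in $z$ and in $k$. It is negative at $z=0$ and tends to $\infty$ with $z$.
So \eqref{eq:zk} defines numbers $z_1>\dots>z_m>0$. For $z$ different from these, $\Rcal_k(z)$ has the unique minimizer
\[
 k_*(x)=\#\{k:z_k^{-\gamma}<x\}.
\]
Put $J_m=\int_0^\infty\Rcal_{k_*(x)}(z)\dd x$. To bound it, compare with $k=\lceil m\ee^{-z/\ee}\rceil$.
For this $k$ we have $0\le k/m-\ee^{-z/\ee}\le\min\{1/m,z\}$. Also $0<2\lambda-\lambda_2<1$.
Hence $\Rcal_k(z)\le2z\ee^{-\lambda_2z}/m$, and
\[
 J_m\le\frac{2\gamma}m\int_0^\infty z^{-\gamma}\ee^{-\lambda_2z}\dd z=:\frac{C_\gamma}m .
\]

Every sequence of bandwidth vectors has a subsequence along which the $\kappa_i$ exist.
Along it, Fatou's lemma gives $\liminf\MISE_q/u_n\ge J_m$. The inequality is strict unless $k=k_*$ almost everywhere, that is, unless the ordered $\kappa_i$ are the numbers $z_k^{-\gamma}$.

It remains to show that these values attain $J_m$.
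On $L^{-\gamma}/2\le x\le L$ we use bounded convergence.
Since $U(n/L)\sim L^{-\gamma}u_n$, the range to the left contributes at most $Cu_n\ee^{-cL}$, by \eqref{eq:msebounds} and \eqref{eq:tails}.
Let $\bar\kappa$ be a finite upper bound for all $h_i\ell_n/u_n$. Then \eqref{eq:msebounds} gives
\[
 \MSE_{\bh}(xu_n)\le2n\bar F_X(xu_n/2)+n^{1-x^2/(4\bar\kappa^2)} .
\]
For $L>2\bar\kappa$, the integral of the second term over $x>L$ tends to zero.
By \eqref{eq:tails}, the integral of the first term has an upper limit that tends to zero as $L\to\infty$.
Hence $\MISE_q/u_n\to J_m$, which completes the proof of (iii). \qed

\section*{Acronyms}
\begin{tabular}{ll}
CDF & cumulative distribution function\\
DDEVD & data driven extreme value distribution\\
MISE & mean integrated squared error\\
MSE & mean squared error
\end{tabular}

\end{document}
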